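# Products of Simplices Characterize Optimality of Sequential Normalized Maximum Likelihood for Uniform Location–Scale Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider prediction of individual sequences in $\mathbb R^d$ under logarithmic loss, conditioned on an initial sequence that affinely spans the space. Hedayati and Bartlett showed that sequential normalized maximum likelihood (SNML) is minimax optimal iff it is exchangeable. We determine when this happens for two kinds of classes in which the support varies with the expert.

For uniform distributions on any family of convex bodies closed under translations, dilations and limits, SNML is optimal iff, in suitable coordinates, the family consists of all products of independently translated and dilated standard simplices. Up to linear maps, there is one such class for each partition of $d$. For the location–scale family of a single log-concave density, SNML is optimal iff the density is, up to an affine map, Gaussian, a product of exponentials, or uniform on a simplex. In all these cases the optimal strategy is Bayesian. We also prove a lower bound: for the uniform location–scale family of any convex body other than a simplex, the regret of SNML exceeds the minimax regret by $\Omega(\log n)$.

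## 1 Introduction

In online prediction under logarithmic loss, a forecaster announces a density $q(\cdot\mid x^{t-1})$ for the next outcome, observes $x_t$, and pays $-\log q(x_t\mid x^{t-1})$. Its regret is the amount by which its total loss exceeds that of the best expert in a given class. Here the experts are i.i.d. densities on $\mathbb R^d$. The worst-case regret is minimized by normalized maximum likelihood (NML) [Shtarkov, 1987], whose forecasts usually depend on the horizon. Sequential normalized maximum likelihood (SNML) looks only one round ahead and needs no horizon.

Hedayati and Bartlett [2012a] proved that SNML equals NML iff it is exchangeable. For exponential families they showed that this is also equivalent to optimality of a Bayesian strategy, whose prior must then be Jeffreys prior. They extended this to regular parametric models and asked which classes have exchangeable SNML [Hedayati and Bartlett, 2012b]. Bartlett et al. [2013] answered the question for one-dimensional exponential families: the Gaussian, gamma and Tweedie $3/2$ families. Products of these, and Gaussians with unknown mean and scale, are also known examples. Harremoës [2018] related the question to exact saddlepoint approximations.

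The exchangeability criterion needs no smoothness, but these analyses rely on Laplace approximation and Fisher information. They do not apply when the support is itself unknown. We ask how far exact optimality extends in that setting, and how much SNML can lose when it is not optimal. We obtain three results, each valid in every dimension.

1. For the uniform location–scale family of a convex body, SNML is exactly optimal if the body is a simplex. For every other body it loses $\Omega(\log n)$. Thus the constant-gap guarantee known for suitably restricted exponential families [Kotłowski and Grünwald, 2011] extends to these classes only when the gap is zero.
2. We classify all location–scale classes of uniform distributions on convex bodies for which SNML is optimal. The class may contain any set of shapes, even an infinite-dimensional one. Only products of simplices occur.
3. Exactly three log-concave shapes, up to affine maps, generate a location–scale family for which SNML is optimal. No smoothness is assumed.

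For expected regret, by contrast, an invariant Bayesian strategy is exactly minimax in general location and scale families [Liang and Barron, 2004].

Our results have classical relatives. Simplices and their products have been characterized through intersections with their translates [Rogers and Shephard, 1957; Gruber, 1970]. Closure under intersection is one step in our classification, but it is not sufficient for optimality. The dimension count in our third result follows the study of sufficient statistics in location and scale families [Dynkin, 1951; Ferguson, 1962]. Checking that the listed classes are optimal is elementary. Our main contributions are the converses and the lower bound.

## 2 Definitions and Notations

For a class $\mathcal P$ of densities on $\mathbb R^d$, write
$$M(x^n)=\sup_{p\in\mathcal P}\prod_{i=1}^n p(x_i).$$
Throughout, we fix an initial sequence $x^{m-1}$ that affinely spans $\mathbb R^d$. In particular, $m-1\ge d+1$. Constants may depend on this sequence and on the class.

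**Definition 1 (Conditional regret)** The regret of a strategy $q$ on $x_m^n$ is
$$\log M(x^n)-\log q(x_m^n\mid x^{m-1}).$$
We write $R_n(q)$ for its supremum over $x_m^n$, and $R_n^*=\inf_qR_n(q)$.

**Definition 2 (NML and SNML)** The NML strategy for horizon $n$ has joint density proportional to $M(x^n)$ as a function of $x_m^n$. Up to null sets, it is the unique strategy attaining $R_n^*$. The SNML strategy is
$$p_{snml}(y\mid x^t)=\frac{M(x^t,y)}{M(x^t)Z(x^t)},\qquad Z(x^t)=\int\frac{M(x^t,y)}{M(x^t)}\,dy .$$
It is *exchangeable* if, for every $n$, its joint density is invariant under permutations of $x_m^n$.

Multiplying the forecasts shows that the regret of SNML on $x_m^n$ is
$$\log M(x^{m-1})+\sum_{t=m-1}^{n-1}\log Z(x^t).\tag{1}$$

**Definition 3 (Bayesian)** For a possibly improper prior $\pi$ on $\mathcal P$, let $p_\pi(x^n)=\int\prod_ip(x_i)\,d\pi(p)$. If $0<p_\pi(x^{m-1})<\infty$, the Bayesian strategy has joint density $p_\pi(x^n)/p_\pi(x^{m-1})$.

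A *convex body* is a compact convex set with nonempty interior, and $|K|$ is its volume. A *homothety* is a map $x\mapsto\mu+\sigma x$ with $\sigma>0$.

**Definition 4 (Uniform class)** Let $\mathcal K$ be a nonempty family of convex bodies that is invariant under homotheties and closed, among convex bodies, in the Hausdorff metric. Its *uniform class* consists of the densities $1_K/|K|$, $K\in\mathcal K$.

For this class,
$$M(x^n)=v(\{x_1,\dots,x_n\})^{-n},\qquad v(H)=\inf\{|K|:H\subset K\in\mathcal K\}.$$
Closedness is only a normalization. If $K_j\to K$, then slight dilates of $K_j$ eventually contain $K$, so taking the closure does not change $v$.

**Definition 5 (Log-concave family)** Let $f$ be an upper semicontinuous log-concave density. Its *location–scale family* consists of the densities $\sigma^{-d}f((x-\mu)/\sigma)$, with $\mu\in\mathbb R^d$ and $\sigma>0$.

We write $h_K(u)=\sup_{x\in K}u\cdot x$. A boundary point of a convex set is *regular* if it has a unique outer unit normal, which we call a *regular normal*. Vectors are *positively dependent* if a nontrivial nonnegative combination of them vanishes. They *positively span* a space if their nonnegative combinations fill it. We use two standard groups of facts.

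**(F1)** A closed convex set with nonempty interior is the intersection of its supporting half-spaces at regular points [Rockafellar, 1970, Theorem 18.8]. If $e$ is a regular point with normal $u$, and $u\cdot w<0$, then $e+\tau w$ is an interior point for small $\tau>0$.

**(F2)** The surface area measure $S_K$ of a convex body is concentrated on its regular normals and is not concentrated on a hyperplane. If it is concentrated on $d+1$ points, then $K$ is a simplex. For every compact convex $L$ and $\varepsilon>0$,
$$\int u\,dS_K=0,\qquad \int h_K\,dS_K=d|K|,\qquad |K+\varepsilon L|\ge|K|+\varepsilon\int h_L\,dS_K$$
[see Schneider, 2014, chaps. 4, 5, 8].

## 3 Main Results

We first put the exchangeability criterion in the form we need. Theorem 3.3 then gives the lower bound for a single convex body. Theorems 3.4 and 3.5 give the two classifications.

**Lemma 3.1** *For a class as in Definition 4 or 5, the functions $M$ and $Z$ are positive, finite and continuous on sequences extending $x^{m-1}$. The following are equivalent.*

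*(a) SNML is exchangeable.*

*(b) SNML = NML at every horizon.*

*(c) A single strategy is minimax at every horizon.*

*(d) For each $t\ge m-1$, the normalizer $Z(x^t)$ has a value $r_t$ that does not depend on $x_m^t$.*

*If these conditions fail, then $\liminf_n\,(R_n(p_{snml})-R_n^*)>0$.*

**Proof** The regularity assertions are checked in the appendix. They ensure that the identities below hold everywhere if they hold almost everywhere.

The equivalence of (a) and (b) is Theorem 3.1 of Hedayati and Bartlett [2012a]. A strategy equals NML iff its regret is constant, so (1) gives the equivalence of (b) and (d). Clearly (b) implies (c). Under (c), the forecast in round $n$ is the last forecast of NML for horizon $n$, which is the SNML forecast. This gives (b).

Finally, let $\delta_n=R_n(p_{snml})-R_n^*$. The joint density of SNML is at least $e^{-\delta_n}$ times that of NML, so their total variation distance is at most $\delta_n$. If $\delta_n\to0$ along a subsequence, every finite marginal of SNML is a limit of permutation invariant laws, and (a) holds. ∎

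The lower bound rests on a geometric inequality. Call $T$ a *cage* of $K$ if it is the intersection of the supporting half-spaces at finitely many regular points of $K$ whose normals are positively dependent. For a convex set $T$, put
$$I(T)=\int\big(h_K(u)+h_T(-u)\big)\,dS_K(u).$$

**Lemma 3.2** *Every convex body $K$ other than a simplex has a cage $T$ with $I(T)>(d+1)\,d|K|$. The value $I(T)=\infty$ is allowed.*

**Proof** Suppose that $I(T)\le(d+1)d|K|$ for every cage. Place the origin in the interior of $K$, and write $h=h_K$ and $S=S_K$.

For $x\in T$ we have $h_T(-u)\ge\max(0,-u\cdot x)$. By (F2), the integral of the right side is at least $c|x|$, with $c>0$. Hence all cages lie in one ball. In particular, no $d$ or fewer regular normals are positively dependent, since their cage would contain a line.

Call a $(d+1)$-tuple $J$ of regular normals *positive* if it is positively dependent. Its cage $T_J$ is then a simplex. For positive $J$, let $W(J)$ be the absolute determinant of the vectors $(u,h(u))\in\mathbb R^{d+1}$, $u\in J$, and set
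$$\gamma_J(u)=\max_x\big(h(u)-u\cdot x\big)-\sum_x\big(h(u)-u\cdot x\big),$$
where $x$ runs over the $d+1$ vertices of $T_J$. For other $J$, set $W(J)=\gamma_J=0$. These functions are uniformly bounded. For positive $J$, (F2) gives
$$\int\gamma_J\,dS=I(T_J)-(d+1)d|K|\le0.\tag{2}$$

Given regular normals $u_1,\dots,u_{d+2}$, let $J_j$ be the tuple that omits $u_j$, and consider
$$G=\sum_{j=1}^{d+2}W(J_j)\gamma_{J_j}(u_j).$$
By (2), $\int G\,dS^{d+2}\le0$. We will contradict this by computing $G$.

If no $J_j$ is positive, then $G=0$. Otherwise the linear relations among the $u_i$ form a plane that contains a strictly positive relation. The nonnegative relations therefore form a two-dimensional cone. Let $\alpha,\beta$ generate its extreme rays. Each has exactly one zero coordinate, because no $d$ normals are positively dependent. After relabelling and scaling,
$$\alpha_1=0,\qquad\beta_2=0,\qquad\sum_i\alpha_ih(u_i)=\sum_i\beta_ih(u_i)=1.$$
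Only $J_1$ and $J_2$ are positive. Up to scale, $\alpha-\beta$ is the only relation among the vectors $(u_i,h(u_i))$. By Cramer's rule, $W(J_1)=\lambda\beta_1$ and $W(J_2)=\lambda\alpha_2$ for some $\lambda>0$.

At any point $x$, the slacks $s_i=h(u_i)-u_i\cdot x$ satisfy $\sum\alpha_is_i=\sum\beta_is_i=1$. At the vertex of $T_{J_1}$ opposite facet $i$, only $s_1$ and $s_i$ can be nonzero. Thus
$$s_i=1/\alpha_i,\qquad \beta_1s_1=1-\beta_i/\alpha_i .$$
The largest value of $s_1$ occurs for $i=2$. Hence $W(J_1)\gamma_{J_1}(u_1)=\lambda\sum_{i\ge3}(\beta_i/\alpha_i-1)$. Adding the corresponding expression for $J_2$, we obtain
$$G=\lambda\sum_{i\ge3}\frac{(\alpha_i-\beta_i)^2}{\alpha_i\beta_i}\ge0 .$$
Equality forces $\alpha_2u_2=\beta_1u_1$, that is, $u_1=u_2$. So $G>0$ whenever the normals are distinct and some $J_j$ is positive.

This event has positive measure. Indeed, $S$ has barycenter zero, so Carathéodory's theorem gives a positive tuple of regular normals in its support. Nearby tuples of regular normals are also positive, so positive tuples have positive $S^{d+1}$-measure. Since $K$ is not a simplex, the complement of each such tuple has positive $S$-measure. Thus $\int G\,dS^{d+2}>0$, a contradiction. ∎

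**Theorem 3.3** *Let the experts be the uniform distributions on the homothetic images of a convex body $K\subset\mathbb R^d$. Then*
$$R_n^*\le(d+1)\log n+O(1).$$
*If $K$ is a simplex, SNML is minimax at every horizon. Otherwise there is $c_K>0$ such that, for all large $n$,*
$$R_n(p_{snml})\ge(d+1+c_K)\log n .$$

**Proof** For the upper bound, put the prior $\sigma^{-d-1}d\mu\,d\sigma$ on the bodies $\mu+\sigma K$. Let $\hat\mu+\hat\sigma K$ be a smallest one containing $x^n$. It is contained in $\mu+\sigma K$ whenever $\sigma\ge\hat\sigma$ and $\mu\in\hat\mu-(\sigma-\hat\sigma)K$. Therefore
$$p_\pi(x^n)\ge\int_{\hat\sigma}^\infty\frac{(\sigma-\hat\sigma)^d|K|}{(\sigma^d|K|)^n}\frac{d\sigma}{\sigma^{d+1}}
=\frac{d!\,|K|}{\prod_{j=0}^d(dn+j)}\,M(x^n).$$
Also $p_\pi(x^{m-1})$ is finite: covering the initial sequence bounds $\sigma$ away from zero and confines $\mu$ to a set of volume at most $\sigma^d|K|$. This proves the upper bound. The assertion about simplices is the case $r=1$ of Theorem 3.4.

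Suppose $K$ is not a simplex. Replacing it by a homothetic image, assume that its interior contains $x^{m-1}$. Take the cage $T$ of Lemma 3.2, with contact points $e_i$ and normals $u_i$. By monotone convergence, there is a polytope $X\subset\operatorname{int}T$ with $I(X)>(d+1)d|K|$. Let $H$ consist of the initial sequence and the points $e_i$.

If $\mu+\sigma K$ contains $H$, then $u_i\cdot\mu+\sigma h_K(u_i)\ge h_K(u_i)$ for all $i$. Summing with the coefficients of a positive dependence gives $\sigma\ge1$. Hence $v(H)=|K|$.

By (F1) and convexity, there is $\varepsilon_0>0$ such that
$$e+\frac{\varepsilon}{1+\varepsilon}(x-e)\in K\qquad(e\in H,\ x\in X,\ 0<\varepsilon\le\varepsilon_0).$$
Equivalently, every body $(1+\varepsilon)K-\varepsilon x$ with $x\in X$ contains $H$. The union of these bodies is $K+\varepsilon(K-X)$. By (F2),
$$\big|\{y:v(H\cup\{y\})\le(1+\varepsilon)^d|K|\}\big|\ge|K|+\varepsilon I(X).$$

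Now let the outcomes after $x^{m-1}$ be the points $e_i$, followed by repetitions of one of them. Integrating over level sets, we obtain
$$Z(x^t)\ge1+\frac{I(X)}{|K|}\int_0^{\varepsilon_0}(1+\varepsilon)^{-d(t+1)}d\varepsilon
=1+\frac{I(X)}{d|K|}\,\frac1t+O(t^{-2}).$$
The coefficient of $1/t$ exceeds $d+1$, so (1) gives the result. ∎

Enlarging the class can restore optimality. The next theorem lists all the uniform classes for which it holds.

**Definition 6 (Product family)** Let $d=d_1+\dots+d_r$ with $d_k\ge1$. The *product family* of this type consists of all bodies
$$(\mu_1+\sigma_1\Delta_{d_1})\times\dots\times(\mu_r+\sigma_r\Delta_{d_r}),\qquad \mu_k\in\mathbb R^{d_k},\ \sigma_k>0,$$
where $\Delta_j=\{x\in\mathbb R^j:x_i\ge0,\ \sum_ix_i\le1\}$.

**Theorem 3.4** *For the uniform class of a family $\mathcal K$ as in Definition 4, the following are equivalent.*

*(a) SNML is exchangeable.*

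*(b) SNML = NML at every horizon.*

*(c) $\mathcal K$ is an invertible linear image of a product family.*

*(d) One Bayesian strategy equals NML at every horizon.*

*In this case an optimal prior is $\prod_k\sigma_k^{-d_k-1}d\mu_k\,d\sigma_k$, and*
$$R_n^*=\log M(x^{m-1})+\sum_{k=1}^r\sum_{j=0}^{d_k}\log\frac{d_kn+j}{d_k(m-1)+j}=(d+r)\log n+O(1).\tag{3}$$

**Proof** See the appendix.

A product family has $d+r$ parameters. Each costs $\log n$ in (3), twice its cost in a regular model. Our last result allows nonuniform densities of a single shape.

**Theorem 3.5** *For the location–scale family of an upper semicontinuous log-concave density $f$ on $\mathbb R^d$, the following are equivalent.*

*(a) SNML is exchangeable.*

*(b) SNML = NML at every horizon.*

*(c) Up to an invertible affine map, $f$ is the standard Gaussian density, the product of $d$ standard exponential densities, or the uniform density on $\Delta_d$.*

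*(d) The Bayesian strategy with prior $\sigma^{-d-1}d\mu\,d\sigma$ equals NML at every horizon.*

**Proof** See the appendix.

## 4 Examples

**Intervals** Let $H$ be the interval spanned by $x^t$ and $L$ its length. For the class of all intervals, $Z(x^t)=1+2/t$, and the minimax forecast at every horizon is
$$p_{snml}(y\mid x^t)=\frac{t}{t+2}\,\frac{L^t}{(L+\operatorname{dist}(y,H))^{t+1}}.$$

**Triangles and rectangles** Up to linear maps, exactly two uniform classes in the plane have an optimal strategy that ignores the horizon. They are the homothetic images of a triangle, with regret $3\log n+O(1)$, and the axis-parallel rectangles, with regret $4\log n+O(1)$. No such strategy exists for the class of all triangles, all ellipses, or all convex bodies.

**Squares** Restricting rectangles to squares destroys optimality. Normalize the initial sequence to lie in $(-\frac12,\frac12)^2$, and then let the outcomes alternate between $(1,0)$ and $(-1,0)$. Every square $[-1,1]^2+(0,s)$ with $|s|\le\frac12$ maximizes the likelihood. Their union has area $6$, so $Z(x^t)\ge3/2$. Thus SNML has regret at least $n\log\frac32-O(1)$, while the minimax regret is at most $3\log n+O(1)$.

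**Square pyramids** Consider all polytopes in $\mathbb R^3$ with facet normals $(\pm1,0,1)$, $(0,\pm1,1)$ and $(0,0,-1)$. This family is closed under intersections with nonempty interior. Step 4 in the appendix shows that $Z=1+5/t+O(t^{-2})$ for each fixed hull, just as for products of a triangle and an interval. Nevertheless, the family contains a square pyramid, which is not a product of simplices, so SNML is not optimal. This is why the proof of Theorem 3.4 needs the term of order $t^{-2}$.

## Appendix

### Regularity in Lemma 3.1

For a uniform class, $v$ depends only on the convex hull. It is monotone, translation invariant and homogeneous of degree $d$, and $|H|\le v(H)<\infty$ for convex bodies $H$. Bodies close to $H$ lie between two nearby homothetic images of $H$, so $v$ is continuous. Taking the cone from $y$ over a ball in $H$ gives
$$v(H\cup\{y\})\ge|\operatorname{conv}(H\cup\{y\})|\ge c(1+|y|),\tag{4}$$
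with $c>0$ locally uniform in $H$. Since $t+1>d$, dominated convergence shows that $Z$ is finite and continuous.

For a log-concave family, write $p_\theta(x)=\tau^df(\tau x+z)$ with $\theta=(\tau,z)$. The log-likelihood is concave and upper semicontinuous in $\theta$. Every log-concave density satisfies $f(x)\le Be^{-a|x|}$ for some $a,B>0$, so
$$p_\theta(x^n)\le B^n\tau^{nd}\exp\Big(-a\sum_i|\tau x_i+z|\Big).$$
For samples with two distinct points, positive superlevel sets of the likelihood are therefore compact, locally uniformly in the sample. Thus $M$ is attained and upper semicontinuous, and $M(x^n)\le C_n\operatorname{diam}(x^n)^{-nd}$.

Some parameter places all the points $\tau x_i+z$ in the interior of the support, where $f$ is positive and continuous. Move along the segment from that parameter to a maximizer. By concavity, $M$ is approached by parameters with the same interior property. Hence $M$ is positive and lower semicontinuous. The diameter bound and dominated convergence now give the assertions about $Z$. ∎

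### Proof of Theorem 3.4

Lemma 3.1 gives (a) ⇔ (b) and (d) ⇒ (a). We prove (c) ⇒ (d) and (a) ⇒ (c).

**(c) ⇒ (d):** For one simplex $\Delta_k$, a homothetic image contains the sample iff it contains the smallest such image. The Bayesian calculation in Theorem 3.3 is therefore an equality:
$$p_\pi(x^n)=M(x^n)\Big/\prod_{j=0}^k(kn+j).$$
For a product family, both $p_\pi$ and $M$ factor over the blocks. Their ratio depends only on $n$, so the Bayesian strategy is NML and its regret is (3).

**(a) ⇒ (c):** For a convex body $H$ and an integer $t\ge d$, define
$$\rho_H(y)=\frac{v(H)}{v(H\cup\{y\})},\qquad Z_t(H)=\frac1{v(H)}\int\rho_H(y)^{t+1}dy .$$
By (4), $Z_t$ is finite and continuous. It is invariant under homotheties of $H$. It is also unchanged when one invertible linear map is applied to both $H$ and $\mathcal K$.

*Step 1: $Z_t(H)$ does not depend on $H$.* Let $H$ be a polytope. After a homothety, it contains the initial sequence. Append its vertices to that sequence and then repeat one of them. Lemma 3.1 gives $Z_t(H)=r_t$ for all large $t$.

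Let $\nu_H$ be the image of the measure $dy/v(H)$ under $\rho_H$. For two polytopes and a sufficiently large integer $t_0$, the finite measures $s^{t_0}\nu_H(ds)$ and $s^{t_0}\nu_{H'}(ds)$ on $(0,1]$ have the same moments. They are therefore equal. Hence $Z_t(H)=Z_t(H')$ for every $t\ge d$. Continuity extends this to all convex bodies.

*Step 2: $\mathcal K$ is closed under intersections with nonempty interior.* By (4), members containing $H$ and having bounded volume are uniformly bounded. The Blaschke selection theorem then shows that some $K\in\mathcal K$ attains $v(H)$.

We have $v(K)=v(H)$ and $\rho_K\le\rho_H$. Step 1 and continuity force
$$v(K\cup\{y\})=v(H\cup\{y\})\quad\text{for all }y.\tag{5}$$
If $y$ belongs to another minimizer, the right side is $|K|$, so $y\in K$. The minimizer is therefore unique. Denote it by $[H]$.

By (5), the minimizer for $[H]\cup\{y\}$ also minimizes for $H\cup\{y\}$. Hence $[H]\subset[H\cup\{y\}]$, and by induction $[H]\subset[H\cup F]$ for every finite set $F$. If $H\subset L\in\mathcal K$ and $F\subset L$, it follows that
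$$|\operatorname{conv}([H]\cup F)|\le v(H\cup F)\le|L|.$$
Letting $F$ become dense in $L$ gives $[H]\subset L$. In particular, $[H]=H$ when $H$ is an intersection of members of $\mathcal K$.

*Step 3: reduction to a set of normals.* Let $U$ be the set of all regular normals of members of $\mathcal K$. The members are bounded, so (F1) shows that $U$ positively spans $\mathbb R^d$. Some finite subset of $U$ then does so too.

Suppose $u$ is the normal at a regular point $e$ of $K\in\mathcal K$. As $\lambda\to\infty$, the bodies $x_0+\lambda(K-e)$ increase to a set whose closure is the half-space $\{x:u\cdot x\le u\cdot x_0\}$. By Step 2 and closedness, cutting a member by this half-space gives a member, provided the interior remains nonempty. Starting from a large member, we see that every full-dimensional polytope with facet normals in $U$ belongs to $\mathcal K$.

*Step 4: $U$ is finite, and no proper subset positively spans.* Let $P\in\mathcal K$ be a polytope. The points of $P$ contribute $1$ to $Z_t(P)$. A point $y\notin P$ violates some facet inequality by at least a constant times $\operatorname{dist}(y,P)$. The pyramid over that facet gives
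$$\rho_P(y)\le(1+c\operatorname{dist}(y,P))^{-1}.$$
Integrating this bound yields the following rule.

> (∗) If the part of a set $D\subset P^c$ within distance $\delta$ of $P$ has volume $O(\delta^k)$ as $\delta\to0$, then $D$ contributes $O(t^{-k})$ to $Z_t(P)$.

In particular, the common value $Z_t$ is $1+O(1/t)$.

For normals $u_1,\dots,u_N\in U$, write $P(h)=\{x:u_i\cdot x\le h_i\text{ for all }i\}$ and $V(h)=|P(h)|$. Let $\mathbf e_i$ be the coordinate vectors of $\mathbb R^N$. Suppose $P=P(h)$, and that $y$ violates only inequality $i$, by $\delta$. Then $v(P\cup\{y\})\le V(h+\delta\mathbf e_i)$. Such points contribute at least
$$V(h)^t\int_{\delta>0}\frac{dV(h+\delta\mathbf e_i)}{V(h+\delta\mathbf e_i)^{t+1}}
=\frac1t\left[1-\Big(\frac{V(h)}{V(h+\infty\mathbf e_i)}\Big)^t\right].\tag{6}$$
If $u_i$ is a facet normal, this is $1/t$ up to an exponentially small error. Hence the number of facets of $P$ is at most $\liminf_t t(Z_t-1)<\infty$.

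Every finite positively spanning subset of $U$ is the set of facet normals of a polytope: circumscribe it about the unit ball. It follows that $U$ is finite, say $U=\{u_1,\dots,u_N\}$. Thus $\mathcal K$ consists exactly of the bodies $P(h)$, and
$$v(H)=V\big(h_H(u_1),\dots,h_H(u_N)\big).\tag{7}$$

Now take $h_i=h_P(u_i)$ for all $i$. By (7), the contribution (6) is exact. It vanishes when $u_i$ is not a facet normal. Points within distance $\delta$ of $P$ that violate two inequalities lie in two nonparallel slabs of width $\delta$. By (∗), they contribute $O(t^{-2})$. Therefore
$$Z_t(P)=1+\frac{\text{number of facets of }P}{t}+O(t^{-2}).$$
By Step 1, all members have the same number of facets, which must be $N$. So no proper subset of $U$ positively spans.

*Step 5: reduction to two blocks.* We use the usual decomposition of a minimal positively spanning set [Reay, 1965]. Choose a minimal positively dependent subset of $U$. It has $d_1+1$ vectors and positively spans a subspace of dimension $d_1$. Pass to the quotient by this subspace, and repeat among the vectors with nonzero image. The chosen vectors eventually positively span $\mathbb R^d$, so by Step 4 they exhaust $U$.

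After positive rescalings of the normals and a linear change of coordinates, we have $\mathbb R^d=E_1\oplus\dots\oplus E_r$, and the normals in group $k$ are
$$e_{k,1},\ \dots,\ e_{k,d_k},\qquad b_k-\sum_{i=1}^{d_k}e_{k,i}.\tag{8}$$
Here the $e_{k,i}$ form the coordinate basis of $E_k$, and $b_k\in E_1\oplus\dots\oplus E_{k-1}$. If all the $b_k$ vanish, we have (c). Suppose they do not.

Let $k$ be the first index with $b_k\ne0$, and choose $j<k$ such that the $E_j$-component $b$ of $b_k$ is nonzero. Multiply each $E_l$ by $\lambda_l>0$, and divide the normals in group $l$ by $\lambda_l$. This preserves the form (8) and multiplies the $E_i$-component of $b_l$ by $\lambda_i/\lambda_l$. Take
$$\lambda_j=\lambda_k=1,\qquad\lambda_l=\Lambda^{-1}\ \ (l<k,\ l\ne j),\qquad\lambda_l=\Lambda^l\ \ (l>k).$$
As $\Lambda\to\infty$, we have $b_k\to b$ and $b_l\to0$ for $l\ne k$.

The limiting normals still positively span, so the function $v$ in (7) converges. By (4) and dominated convergence, $Z_t(H)$ is independent of $H$ for the limiting family as well. On product bodies, $Z_t$ factors over uncoupled blocks. Hence, for each $t\ge d$, it is also constant for the family on $E_j\oplus E_k$ alone.

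Writing $p=d_j$ and $q=d_k$, that family consists of the polytopes in $\mathbb R^p\times\mathbb R^q$ given by
$$x_i\le h_i\ \ (1\le i\le p),\qquad-\sum_ix_i\le h_0,\qquad z_l\le g_l\ \ (1\le l\le q),\qquad b\cdot x-\sum_lz_l\le g_0.\tag{9}$$
Replacing $b$ by $\varepsilon b$, for $\varepsilon>0$, is a linear change of coordinates. It therefore leaves the constant $Z_t$ unchanged. We show that this is impossible.

*Step 6: the second-order term.* For small $\varepsilon$, we will use a polytope close to a product of two simplices. It is simple and has $N=p+q+2$ facets. Let subscripts on its volume $V$ denote derivatives with respect to the $N$ right sides in (9). Then
$$Z_t=1+\frac Nt+\frac1{t^2}\sum_{i<j}\frac{VV_{ij}}{V_iV_j}+o(t^{-2}).\tag{10}$$

To see this, partition the points outside the polytope by the inequalities they violate. Single violations are given by (6). For points violating exactly $i$ and $j$, inclusion–exclusion shows that the violations $(\delta_i,\delta_j)$ have density $V_{ij}+O(|\delta|)$ near zero. At these points,
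$$-\log\rho=\frac{V_i\delta_i+V_j\delta_j}{V}+O(|\delta|^2).$$
Rescaling $\delta$ by $t$ gives the term for $i,j$ in (10). In a simple polytope, three facets either have no common point or have linearly independent normals. So, by (∗), three or more violations contribute $O(t^{-3})$. This proves (10).

Put $w=\log V$. Since $VV_{ij}/(V_iV_j)=1+w_{ij}/(w_iw_j)$, the quantity
$$\Phi=-\sum_{i\ne j}\frac{w_{ij}}{w_iw_j}$$
must be independent of $\varepsilon$.

Set $b_0=0$, let $\bar b$ be the mean of $b_0,\dots,b_p$, where $b_1,\dots,b_p$ now denote the coordinates of $b$, and put
$$c_i=\varepsilon(\bar b-b_i),\qquad\Gamma=\sum_{i=0}^pc_i^2,\qquad A=\sum_{i=0}^ph_i,\qquad B=\sum_{l=0}^qg_l+\sum_{i=0}^pc_ih_i .$$
Then $\sum c_i=0$, and $\Gamma$ is a positive multiple of $\varepsilon^2$.

The slacks $s_0,\dots,s_p$ in the inequalities for $x$ sum to $A$. For fixed $x$, the section in $z$ is a simplex of volume $(B-\sum c_is_i)^q/q!$. Near $A=B=1$ we therefore have
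$$V=\frac{A^p}{p!\,q!}\,\mathbb E(B-A\xi)^q,\qquad\xi=\sum_{i=0}^pc_iD_i,$$
where $(D_0,\dots,D_p)$ is uniform on the probability simplex. Since $\mathbb E\xi=0$ and $\mathbb E\xi^2=\Gamma/((p+1)(p+2))$,
$$w=\text{const}+p\log A+q\log B+a\frac{A^2}{B^2}+O(\varepsilon^3),\qquad a=\frac{q(q-1)\Gamma}{2(p+1)(p+2)}.$$
The expansion also holds after taking two derivatives. At $A=B=1$, up to $O(\varepsilon^3)$,
$$w_A=p+2a,\quad w_B=q-2a,\quad -w_{AA}=p-2a,\quad -w_{AB}=4a,\quad -w_{BB}=q-6a .$$

We have $\partial/\partial h_i=\partial_A+c_i\partial_B$ and $\partial/\partial g_l=\partial_B$. Also $\sum_{i\ne j}c_ic_j=-\Gamma$ and $\sum_{i\ne j}(c_i^2+c_j^2)=2p\Gamma$. The three kinds of ordered pairs therefore contribute the following to $\Phi$, up to $O(\varepsilon^3)$:
$$\begin{aligned}
(g,g):&\quad(q+1)\Big(1-\frac{2a}q\Big),\\
(g,h)\text{ and }(h,g):&\quad2(q+1)\Big(\frac{4a(p+1)}{pq}-\frac{q\Gamma}{p^2}\Big),\\
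(h,h):&\quad(p+1)\Big(1-\frac{6a}p\Big)+\frac{q^2(2p-1)\Gamma}{p^3}-\frac{q\Gamma}{p^2}.
\end{aligned}$$
Adding them gives
$$\Phi=p+q+2+\Gamma\left[\frac{(q-1)(3p+q+4)}{p(p+1)(p+2)}-\frac{q(3p+q)}{p^3}\right]+O(\varepsilon^3).$$
The bracket is strictly negative for all $p,q\ge1$, because
$$(q-1)(3p+q+4)<q(3p+q)+3q<q(3p+q)\frac{p+1}{p}.$$
Thus $\Phi$ depends on $\varepsilon$. This contradiction shows that all the vectors $b_k$ in (8) vanish, and proves (c). ∎

### Proof of Theorem 3.5

Again Lemma 3.1 gives (a) ⇔ (b) and (d) ⇒ (a).

**(c) ⇒ (d):** The simplex is covered by Theorem 3.4. For the Gaussian, let $Q=\sum_i|x_i-\bar x|^2$. Integrating out $\mu$ leaves a multiple of $\int\sigma^{-nd-1}e^{-Q/2\sigma^2}d\sigma$, so both $p_\pi(x^n)$ and $M(x^n)$ are multiples of $Q^{-nd/2}$.

For the exponential density, let $Q=\sum_{i,j}(x_{ij}-\min_lx_{lj})$. Integrating out $\mu$ leaves $n^{-d}\int\sigma^{-nd-1}e^{-Q/\sigma}d\sigma$, so both quantities are multiples of $Q^{-nd}$. In each case their ratio depends only on $n$.

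**(a) ⇒ (c):** Use the parametrization $p_\theta(x)=\tau^df(\tau x+z)$. Let $C$ be the closed support of $f$, let $U$ be its set of regular normals, and put $\psi=-\log f$.

Call a sample *admissible* if, after reordering, it begins with a homothetic image of $x^{m-1}$. By invariance and Lemma 3.1, $Z=r_t$ on all admissible samples of length $t$. Call an admissible sample *standard* if $\theta=(1,0)$ maximizes its likelihood. Every admissible sample is a homothetic image of a standard one.

*Step 1: standard samples have the same normalized likelihood.* Let $\omega,\omega'$ be standard samples of equal length. For $y=y^k$, define
$$F(y)=\frac{M(\omega,\omega,y)}{M(\omega)^2},\qquad F'(y)=\frac{M(\omega',\omega',y)}{M(\omega')^2},\qquad G(y)=\frac{M(\omega,\omega',y)}{M(\omega)M(\omega')}.$$
The two samples share a maximizer, so the denominators equal $M(\omega,\omega)$, $M(\omega',\omega')$ and $M(\omega,\omega')$. The integrals of $F$, $F'$ and $G$ are therefore the same product of numbers $r_t$. But $G\le\sqrt{FF'}$, so $\int(\sqrt F-\sqrt{F'})^2\le0$. By continuity, $F=F'$ everywhere.

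Put $L_\omega(\theta)=p_\theta(\omega)/M(\omega)$. We have shown that, for every finite sample $y$,
$$\sup_\theta L_\omega(\theta)^2p_\theta(y)=\sup_\theta L_{\omega'}(\theta)^2p_\theta(y).$$
Take $y$ with two distinct points, repeat it $j$ times, divide by $M(y)^j$, and let $j\to\infty$. By upper semicontinuity and compactness of superlevel sets, $L_\omega$ and $L_{\omega'}$ have the same maximum over the set of maximum likelihood parameters of $y$.

That set can be placed inside any small ball about any $\theta_0$. To do so, draw $y^k$ from $p_{\theta_0}$. On the boundary sphere, $\log p_\theta(x)$ is upper semicontinuous in $\theta$ and bounded above, and $p_\theta\ne p_{\theta_0}$. Moreover, $\log p_{\theta_0}$ is integrable under $p_{\theta_0}$. Under these conditions, the covering argument of Wald [1949] shows that, almost surely for large $k$, the likelihood on the whole sphere is smaller than at $\theta_0$. By concavity, all maximizers lie inside the ball.

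Hence $L_\omega=L_{\omega'}$ wherever both are continuous. This includes every $(\tau,z)$ for which no point of $\tau\omega+z$ or $\tau\omega'+z$ lies on the boundary of $C$.

*Step 2: statistics that are constant on standard samples.* Write $\omega=(x_i)$ and $\omega'=(x_i')$. We first claim that
$$\max_iu\cdot x_i=\max_iu\cdot x_i'\qquad(u\in U).\tag{11}$$
Otherwise, choose a number $s$ strictly between the two maxima and different from all the $u\cdot x_i$ and $u\cdot x_i'$. Let $e$ be a regular point with normal $u$, and take $z=e-\tau su$. By (F1), for small $\tau$, one transformed sample lies in the interior of $C$, the other has a point outside $C$, and neither meets the boundary. This contradicts Step 1.

Next take $z\in\operatorname{int}C$. For small $\tau$, Step 1 says that
$$\sum_i\psi(z+\tau x_i)-\sum_i\psi(z+\tau x_i')$$
does not depend on $(\tau,z)$. Letting $\tau\to0$ shows that it is zero. Integrate against a smooth function $\varphi$ with compact support in $\operatorname{int}C$, and differentiate $k$ times at $\tau=0$. This gives
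$$\sum_ig(x_i)=\sum_ig(x_i'),\qquad g(x)=\langle(x\cdot\nabla)^k\psi,\varphi\rangle,\tag{12}$$
where the derivatives of $\psi$ are distributional.

Let $W_k$ be the space of these homogeneous polynomials of degree $k$. For $k\ge2$, partial differentiation maps $W_k$ into $W_{k-1}$. Hence $\mathbb R\oplus W_1\oplus W_2\oplus W_3$ is invariant under homotheties.

*Step 3: a dimension count.* Let $g_1,\dots,g_s$ be a basis of $W_1\oplus W_2\oplus W_3$, and let $U_0\subset U$ be finite. For samples of a fixed length, set
$$\mathcal T(\omega)=\Big(\big(\max_iu\cdot x_i\big)_{u\in U_0},\ \big(\textstyle\sum_ig_l(x_i)\big)_{l\le s}\Big).$$
By (11) and (12), $\mathcal T$ is constant on standard samples. Also $\mathcal T(\mu+\sigma\omega)$ is a polynomial function of $\mu$, $\sigma$ and $\mathcal T(\omega)$. Its values on admissible samples thus lie in a polynomial image of $\mathbb R^{d+1}$.

For a suitable length, these values also contain an open subset of $\mathbb R^{|U_0|+s}$. Indeed, no nontrivial combination of the $g_l$ is constant. We can therefore append finitely many points to $x^{m-1}$ at which the derivative of the last $s$ coordinates has rank $s$. Then append the points $Ru$, $u\in U_0$, with $R$ so large that each uniquely maximizes its own linear functional. The derivative of $\mathcal T$ is now block triangular and surjective.

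It follows that $|U_0|+s\le d+1$. Since $U_0$ was arbitrary,
$$|U|+\dim W_1+\dim W_2+\dim W_3\le d+1.\tag{13}$$
By (F1), $C$ is a polyhedron with normals $U$, or all of $\mathbb R^d$ if $U$ is empty.

*Step 4: the three shapes.* The density is constant in $\operatorname{int}C$ along every direction annihilated by $W_1$. Since $f$ tends to zero at infinity, $C$ contains no ray in such a direction. The projections of $U$ therefore positively span the annihilator of $W_1$. If $\dim W_1<d$, this requires $|U|\ge d-\dim W_1+1$, and (13) gives $W_2=0$.

Suppose $W_2\ne0$. Then $\dim W_1=d$, and (13) gives $U=\emptyset$ and $W_3=0$. So $\psi$ is a quadratic polynomial on $\mathbb R^d$, and $f$ is Gaussian.

Suppose instead that $W_2=0$. Then $\psi(x)=a\cdot x+\text{const}$ on $C$. If $a=0$, the support is bounded and has at most $d+1$ facets, so it is a simplex. If $a\ne0$, then (13) gives $|U|\le d$, while decay at infinity requires $U\cup\{a\}$ to positively span $\mathbb R^d$. Thus $U$ is a basis, and $-a$ is a strictly positive combination of it. An affine change of coordinates turns $f$ into $e^{-x_1-\dots-x_d}$ on the nonnegative orthant. ∎
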